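# Linear-Time Verification and Sensitivity Analysis of Minimum Spanning Trees without Precomputed Decision Trees

Claude

*Autonomous unpublished manuscript*

Abstract. Pettie and Ramachandran asked whether precomputed decision trees can be removed from optimal algorithms for minimum spanning tree problems. We remove them from two such problems. First, we give a deterministic algorithm for sensitivity analysis that takes $O(m)$ time on a connected graph with $m$ edges. It runs on a word RAM with multiplication, accesses edge weights only by comparisons, and uses no decision trees or lookup tables. Second, we give a deterministic $O(m)$-time verification algorithm for a pointer machine. It uses no decision trees and no precomputed table, although it does group equal operations on small sets and evaluate each group once.

It follows that a pointer machine with random bits can find a minimum spanning tree in linear expected time without precomputed decision trees. The same question for deterministic construction remains open.

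Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; G.2.2 [**Discrete Mathematics**]: Graph Theory—*graph algorithms*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Minimum spanning tree, pointer machine, precomputation, sensitivity analysis, verification

## 1. *Introduction*

Two problems are usually studied alongside the construction of a minimum spanning tree (MST). *Verification* asks whether a given spanning tree is minimum. *Sensitivity analysis* asks how far each edge weight can move before the tree ceases to be minimum. Tarjan [1979b, 1982] solved both in $O(m\alpha(m,n))$ time, where $\alpha$ is an inverse of Ackermann's function.

Komlós [1985] showed that verification needs only $O(m)$ comparisons. Dixon et al. [1992] obtained linear time on a RAM by precomputing decision trees for tiny instances. King [1997] replaced the decision trees with operations on machine words, and Hagerup [2009] simplified her algorithm. Buchsbaum et al. [1998] obtained linear time on a pointer machine, again with decision trees.

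For sensitivity analysis, Dixon et al. gave a randomized linear-time algorithm based on the work of Goddard et al. [1993]. They also gave a deterministic algorithm that searches for optimal decision trees, and proved it optimal without determining its running time. The best published deterministic bound that we know of is $O(m\log\alpha(m,n))$ [Pettie 2015].

Pettie and Ramachandran [2002] used optimal decision trees to construct the MST itself. Khanna et al. [2026] have since proved that these trees have linear depth, so that algorithm takes linear time. This leaves another question from the 2002 article: can the precomputation be avoided? Its authors proposed verification on a pointer machine as a test case, since there the known algorithms with and without decision trees differ by a factor of $\alpha(m,n)$.

In this article we close that gap (Theorem 6.2). We also give an explicit deterministic algorithm for sensitivity analysis that takes linear time on a word RAM with multiplication (Theorem 5.2). It compares weights $O(m)$ times, so the optimal algorithm of Dixon et al. is linear as well.

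The sensitivity algorithm borrows its plan from Khanna et al., as their work is described by Zadeh [2026]. An edge is either treated locally or projected to a smaller instance, and a fixed schedule limits the number of edges for which this treatment is insufficient. We claim no credit for that plan. We show that for sensitivity analysis the schedule can be plain round-robin dealing, and that the recursion can be run without spending time on an edge at every level. The verification algorithm follows Komlós and King. Our contribution there is an implementation that needs neither word operations nor random access.

These results fall short of the full question, since we give no deterministic construction algorithm that is free of decision trees. Section 7 explains the obstacle and what our algorithms use in place of precomputation.

Section 2 collects the tools. Section 3 proves the round-robin lemma and uses it to discard half of an instance. Sections 4 and 5 give the sensitivity algorithm, and Section 6 treats the pointer machine. Sections 7 and 8 contain remarks and open problems.

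## 2. *Preliminaries*

The input is a connected graph with $n$ vertices and $m$ edges, together with a spanning tree $T$. Weights can only be compared. We break ties by a fixed order that puts tree edges first. Logarithms are to base 2.

Verification amounts to finding, for each nontree edge, the heaviest edge on the path in $T$ between its ends. Sensitivity analysis requires in addition, for each edge $e$ of $T$, the lightest nontree edge whose path contains $e$ [Tarjan 1982]. A minimum over an empty set is $\infty$.

2.1. SMALL SETS. Until Section 6 we use a RAM with words of $w=\Omega(\log m)$ bits. It has addition, subtraction, multiplication, shifts and Boolean operations. By a *set operation* on subsets of $\{0,\dots,s-1\}$ we mean one of the following:

(a) form a union, or insert a number;
(b) restrict a set to an interval;
(c) find the nearest member on a given side of a given number, allowing equality;
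(d) count the members;
(e) extract the members whose rank is congruent to $t$ modulo $K$, where $K=O(s)$ is a power of two.

If $s=O(w)$, bit vectors support (a)–(c) in constant time, because the leading bit of a word can be found in constant time [Fredman and Willard 1993]. A set can therefore be listed at constant cost per member.

If $s\log s=O(w)$, all five operations take constant time. Give each number a field of $O(\log s)$ bits, holding 1 for a member and 0 otherwise. Multiplying by the word with a 1 in every field puts the prefix counts in the fields, which gives (d). For (e), keep the lowest $\log K$ bits of each count and compare all fields with $t \bmod K$ at once, using subtraction with guard bits. Only a constant number of masks have to be prepared.

We often search an ordered set of $a$ members for the end of the prefix on which some property holds. A *two-stage search* tests every $d$th member, where $d$ is the least power of two with $d\ge\sqrt a$. It then tests all members in the one undecided gap. This takes $O(\sqrt a)$ tests, and the tests within a stage do not depend on one another.

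2.2. LAYERED FORESTS. A *layered forest with bound $N$* has levels $0,\dots,h-1$ and satisfies three conditions. Each node below the top level has a parent on the next level. Each node above level 0 has a child. Level $i$ has at most $N2^{-i/14}$ nodes.

Such a forest has $O(N)$ nodes and $O(\log N)$ levels. Removing its lowest $a$ levels leaves a layered forest with bound $N2^{-a/14}$.

A *query* is a pair $(u,k)$, where $u$ is a node on level 0 and $k$ is a level, called the *reach* of the query. The query *covers* the ancestors of $u$ on levels $0,\dots,k$, including $u$.

2.3. PATH MAXIMA. The next lemma is the method of Komlós [1985], with sets of levels handled in the manner of King [1997] and Hagerup [2009]. We replace binary search by two-stage search. A *batch* is a collection of set operations none of which depends on the result of another.

LEMMA 2.1. *Suppose we are given a layered forest with bound $N$ and $h$ levels, weights on its nodes, and $q$ queries. The heaviest node covered by each query, with ties resolved in favor of the lowest, can be found with $O(q+N)$ steps and set operations on sets of levels. The set operations form $O(h\log(q+N+1))$ batches.*

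PROOF. Let $A(v)$ be the set of reaches of the queries that cover $v$. We compute these sets bottom-up, starting from one singleton per query. At each node we unite the incoming sets in pairs until one remains, and restrict it to the levels from that node upward.

Next we compute, top-down, a set $R(v)$ with the following property. For each $k\in A(v)$, the heaviest node on the path from $v$ to level $k$ lies on level
$$\max\{j\in R(v): j\le k\}.$$
For a root, take $R(v)=\{h-1\}$.

Let $v$ be on level $i$, with parent $p$. Let $k^*$ be the largest member of $A(v)\cup\{i\}$ for which $v$ is heaviest on the path from $v$ to level $k^*$. Put
$$R(v)=\{i\}\cup\{j\in R(p):j>k^*\}.$$
For $k\le k^*$ this gives level $i$, as it should. If $k\in A(v)$ and $k>k^*$, then $k\in A(p)$, and the heaviest node from $p$ to level $k$ is strictly heavier than $v$. That node must lie above level $k^*$, so $R(v)$ gives its level too.

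We find $k^*$ by two-stage search in $A(v)-\{i\}$. A test reads a level $j$ from $R(p)$ and compares $v$ with its ancestor on level $j$. All nodes on level $i$ perform each stage together. Their ancestors are supplied by one depth-first traversal of the levels from $i$ upward, which keeps the current ancestor for each level. The traversal costs $O(N2^{-i/14})$.

On any one level the sets $A(v)$ have total size at most $q$. By the Cauchy–Schwarz inequality, the number of tests is
$$O\Big(\sum_i\sqrt{qN2^{-i/14}}\Big)=O(q+N).$$
One more batch and one more traversal answer the queries. □

To apply the lemma to $T$, run Borůvka's algorithm on $T$ itself. In each step, every component selects its lightest incident edge and the selected edges are contracted. The *Borůvka tree* has a node on level $i$ for each component present after $i$ steps. A nonroot node has the weight of the edge it selected. The tree is built in $O(n)$ time, and level $i$ has at most $n/2^i$ nodes.

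LEMMA 2.2 (KING [1997]). *Let $u\ne v$ be vertices whose least common ancestor in the Borůvka tree is on level $\ell$. The maximum weight on the path from $u$ to $v$ in $T$ equals the maximum weight of a node covered by $(u,\ell-1)$ or $(v,\ell-1)$.*

2.4. LEAST COMMON ANCESTORS. We use a standard blocking method (see Alstrup et al. [2004]). We include it because Section 6 depends on its details.

LEMMA 2.3. *The least common ancestors of $q$ pairs in an $n$-node tree can be found with $O(q+n)$ steps and set operations of types (a)–(c), where $s=\lceil(\log n)/4\rceil$. The set operations form $O(\log n)$ batches.*

PROOF. List the depths of the nodes along an Euler tour. Each pair then asks for the position of the minimum in an interval of this list. Cut the list into blocks of length $s$. An interval splits into at most two intervals inside blocks and one run of whole blocks.

For an offset $r$ in a block, let $S_r$ contain each offset $i\le r$ whose entry is smaller than the entries at $i+1,\dots,r$. The minimum of $[l,r]$ is at the first member of $S_r$ that is at least $l$. To get $S_r$ from $S_{r-1}$, delete the offsets after the last entry smaller than entry $r$ (all of them if there is none), and insert $r$. A scan with a stack finds these last smaller entries. All blocks advance together, so $O(s)$ batches suffice.

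For runs of blocks, sweep the right endpoint over the $O(n/s)$ blocks. Keep the possible left endpoints in a stack of groups, where the members of a group currently have the same answer. A new block merges some of the top groups. Each block points to its group, and a merge relabels the smaller group. The total cost is $O(q+(n/s)\log n)=O(q+n)$. □

2.5. THE DENSE CASE. In the *covering problem* the queries have weights, and we want the lightest query covering each node.

We maintain a value $U(v)$ for each node. It is initially $\infty$, it only decreases, and when finite it is the weight of a known query covering $v$. To *apply* a query to a node $v$ that it covers is to replace $U(v)$ by the weight of the query if that is smaller.

A query is *redundant* if its weight is at least $U(v)$ for every node $v$ it covers. A redundant query stays redundant, and the problem is solved when all queries are redundant.

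LEMMA 2.4. *Suppose $q$ queries of reach at least $a$ are given, each with its ancestor on level $a$. They can be applied to all the nodes they cover on levels $a,\dots,b-1$ in time $O(q+(b-a)N2^{-a/14})$.*

PROOF. Give each node on these levels an array indexed by $a,\dots,b-1$. Enter a query of reach $k$ at index $\min(k,b-1)$ in the array of its ancestor on level $a$, keeping only the lightest query in each entry. Proceeding upward, form each array as the entrywise minimum of the arrays of the children. To a node on level $i$, apply the lightest of its entries with index at least $i$. □

We call this procedure `Settle`$(a,b)$.

## 3. *A Key Lemma and Procedure*

3.1. A ROUND-ROBIN LEMMA. Suppose the path of a query is divided into two parts, and we can afford to apply the query to only one. We choose the part containing the largest $U$-value. If that part contains the largest value again at any later time, the query is redundant on its whole path. The next lemma shows that a simple schedule makes this happen for most queries.

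Consider $a$ items with keys $k_1\le\dots\le k_a$, and thresholds $\tau_1,\dots,\tau_{K+1}$. At time $t$, item $i$ has status *low* if $k_i\le\tau_t$, and *high* otherwise. Deal item $i$ to the round $t\in\{1,\dots,K\}$ with $t\equiv i\pmod K$. An item dealt to round $t$ is *lost* if its status at time $t$ occurs at none of the times $t+1,\dots,K+1$.

LEMMA 3.1. *For every sequence of thresholds, at most $2a/K+2K$ items are lost.*

PROOF. An item that is low in its round $t$ is lost exactly when its key lies in
$$I_t=\big(\max_{t'>t}\tau_{t'},\ \tau_t\big].$$
For $t<t'$, the interval $I_t$ lies above $\tau_{t'}$, while $I_{t'}$ lies at or below it. Thus the intervals are disjoint.

Let $a_t$ items have keys in $I_t$. Their indices are consecutive, so at most $a_t/K+1$ of them are dealt to round $t$. Summing over $t$, at most $a/K+K$ low items are lost.

An item that is high in its round $t$ is lost exactly when its key lies in $\big(\tau_t,\ \min_{t'>t}\tau_{t'}\big]$. These intervals are also disjoint, and the same count applies. □

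The lemma holds for all thresholds, so it does not matter that ours will depend on the schedule.

3.2. THE THIN PROCEDURE. For $j\ge0$ put
$$h_j=14j^2,\qquad K_j=2^{j+3},\qquad N_j=N2^{-j^2}.$$
*Band $j$* consists of those levels among $h_j,\dots,h_{j+1}-1$ that exist. The levels from $h_j$ upward form a layered forest with bound $N_j$.

The procedure in Figure 1 receives a set $Q$ of queries of reach at least $h_j$. For a node $x$ on level $h_j$, let $Q_x$ be the queries of $Q$ that cover $x$, ordered by reach. A query of $Q_x$ with reach $k$ is currently *low* if the largest $U$-value on the path from $x$ to level $k$ is attained in band $j$. Otherwise it is *high*.

```
Thin(j, Q)
    For each node x on level h_j
        Deal Q_x, in order of reach, into Q_{x,1}, ..., Q_{x,K_j}
    For t := 1 to K_j
        Split the queries of all the sets Q_{x,t} into Low and High,
            according to the current U-values
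        Apply the queries of Low to band j, using Settle
        If band j+1 is nonempty then Thin(j+1, High)
```

FIG. 1. The Thin procedure.

In the last band every query is low. The total number of rounds, over all calls at depth $j$, is $P_j=K_0\cdots K_j$. We have
$$P_jN_j=N\cdot2^{(-j^2+7j+6)/2},$$
and therefore
$$\sum_j(j+1)P_jN_j=O(N),\qquad \sum_j\sqrt{P_jN_j}=O(\sqrt N). \tag{1}$$
Each query takes part in at most one round at each depth.

LEMMA 3.2. *After* `Thin`$(0,Q)$, *all but $|Q|/2+O(N)$ of the queries in $Q$ are redundant.*

PROOF. Fix a call at depth $j$ and a node $x$ on level $h_j$. Let time $t$ be the start of round $t$, and let time $K_j+1$ be the end of the call.

A query whose reach lies in the band is always low. As the reach increases beyond the band, the maximum within the band stays fixed and the maximum above it cannot decrease. So at each time $t$ there is a threshold $\tau_t$ such that the low queries are exactly those of reach at most $\tau_t$. By Lemma 3.1, at most $2|Q_x|/K_j+2K_j$ queries are lost at $x$ in this call.

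Summing over all nodes and calls, and using (1), the number of queries that are ever lost is at most
$$\sum_{j\ge0}\Big(\frac{2|Q|}{2^{j+3}}+2P_jN_j\Big)=\frac{|Q|}{2}+O(N).$$

We now prove a claim by downward induction on $j$. Suppose a query of weight $y$ enters a call at depth $j$, and is lost neither there nor in any nested call. Then, when the call ends, every node it covers on level $h_j$ or higher has $U$-value at most $y$.

Let $t$ be the round of the query. If it is low at time $t$, it is applied to the band, so from then on its values in the band are at most $y$. Since it is not lost, it is low again at a later time. At that time its values above the band do not exceed its maximum in the band, so they too are at most $y$.

If it is high at time $t$, then by induction its values above the band are at most $y$ after round $t$. It is high again at a later time. At that time its values in the band are smaller than its maximum above the band, so they too are at most $y$.

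Values never increase, and the claim follows. For $j=0$ it says that every query that is never lost becomes redundant. □

A query may pass through many calls before it is low. To obtain linear time, we move queries between calls as sets.

LEMMA 3.3. *Suppose each tree of the forest holds at most $s$ queries, where $2^h\le s$ and $s\log s=O(w)$. Then* `Thin`$(0,Q)$ *can be run in $O(|Q|+N)$ time.*

PROOF. Use a radix sort to number the queries of each tree in order of reach, and store them in an array in that order. Represent $Q_x$ by the set of numbers of its queries. Since $K_j\le8s$, operation (e) extracts $Q_{x,t}$ in constant time.

Consider one round at depth $j$. The low queries form a prefix of $Q_{x,t}$, which we find by two-stage search. A test asks whether the lowest node of largest $U$-value on some path from $x$ lies in the band. For each stage, one use of Lemma 2.1 on the levels from $h_j$ upward performs the tests for all $x$. So the classification costs
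$$O\Big(N_j+\sum_x\sqrt{|Q_{x,t}|}\Big).$$

We list the low queries and apply them by Lemma 2.4. This costs $O(1)$ for each of them, plus $O((j+1)N_j)$. The high queries are not listed. We unite their sets upward through the band, in $O(N_j)$ time, to obtain the input of the nested call.

Each query is applied at most once. At depth $j$ there are at most $P_jN_j$ sets $Q_{x,t}$ over all calls, and their total size is at most $|Q|$. By the Cauchy–Schwarz inequality and (1), the total time is
$$O\Big(|Q|+\sum_j(j+1)P_jN_j+\sum_j\sqrt{|Q|P_jN_j}\Big)=O(|Q|+N). \qquad\square$$

## 4. *Overview of the Sensitivity Algorithm*

The algorithm for tree edges has three stages.

—We replace $T$ by a balanced hierarchy of clusters, which gives two covering problems.

—We solve the upper levels of each problem with Settle. The trees that remain are small enough for Lemma 3.3.

—We alternate between Thin, which roughly halves the number of queries, and Settle, which lets us halve the bound of the forest.

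4.1. THE HIERARCHY. The clustering used here is a rooted version of that of Frederickson [1997].

LEMMA 4.1. *Finding, for every edge of $T$, the lightest nontree edge whose path contains it reduces in $O(m)$ time to two covering problems. Each has $O(m)$ queries on a layered forest with bound $O(n)$ in which nodes have at most two children.*

PROOF. Root $T$. Using Lemma 2.3, split the path of each nontree edge into at most two nonempty vertical paths, each with the weight of that edge. Make $T$ binary by inserting dummy vertices below every vertex with more than two children. Each vertical path still contains the same original edges.

*Building the hierarchy.* Call an edge of a rooted binary tree *eligible* if its two ends have at most two children in total. Contracting such an edge gives a vertex with at most one child.

Suppose the tree has $r\ge2$ vertices and $L$ leaves. The $L$ edges at leaves are eligible. Every ineligible edge meets one of the $L-1$ vertices with two children. So at least $\max(L,\ r+2-3L)\ge r/4$ edges are eligible. An edge meets at most four others, so a maximal matching of eligible edges has at least $r/20$ edges.

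Contract such matchings repeatedly until one vertex is left. The *clusters* on level $i$ are the connected vertex sets represented after $i$ steps. Since $(19/20)^{14}<1/2$, they form a layered forest with bound $O(n)$, and the construction takes $O(n)$ time. A cluster with more than one vertex has at most one edge leaving it downward.

*The covering problems.* For a cluster $d$ with parent cluster $z$, define two values:

—$\mathit{Up}(d)$ is the lightest vertical path with lower end in $d$ and upper end outside $z$.

—$\mathit{Down}(d)$ is the lightest vertical path with upper end in $d$ and lower end outside $z$.

Consider a path with lower end $a$ and upper end $b$, whose least common ancestor in the hierarchy is on level $\ell$. It is a candidate for $\mathit{Up}(d)$ exactly when $(a,\ell-2)$ covers $d$, and for $\mathit{Down}(d)$ exactly when $(b,\ell-2)$ covers $d$. We omit these queries if $\ell<2$. Thus two covering problems give all the values.

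Let $\mathit{In}(z)$ be the lightest path whose ends have least common ancestor $z$ in the hierarchy. These values cost one comparison per path.

*Recovering the answers.* For a cluster $z$ with at most one downward edge, let $\mathit{Thru}(z)$ be the lightest path that meets $z$ and has neither end in it. This is $\infty$ for the top cluster and for clusters with no downward edge. It is unchanged when a cluster is carried from one level to the next.

Suppose $z$ is formed by contracting an edge $e$ between an upper cluster $p$ and a lower cluster $c$. If $e$ is the only downward edge of $p$, a path through $p$ either has its lower end in $c$ or passes through $z$. Hence
$$\mathit{Thru}(p)=\min\{\mathit{Up}(c),\mathit{Thru}(z)\}.$$
If $c$ has a downward edge, then by eligibility $p$ and $c$ have exactly one each. A path through $c$ then either has its upper end in $p$ or passes through $z$. Hence
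$$\mathit{Thru}(c)=\min\{\mathit{Down}(p),\mathit{Thru}(z)\}.$$
These rules determine all the values top-down.

Finally, classify the paths containing $e$ by which of their ends lie in $z$. If $c$ has a downward edge, the answer for $e$ is
$$\min\{\mathit{In}(z),\mathit{Up}(c),\mathit{Down}(p),\mathit{Thru}(z)\}.$$
Otherwise every path containing $e$ has its lower end in $c$, and the answer is $\min\{\mathit{In}(z),\mathit{Up}(c)\}$. Every edge is contracted once, so all answers are found in $O(n)$ further time. □

## 5. *The Algorithm*

The algorithm for the covering problem follows. The first two calls to Settle receive all queries of sufficient reach. Two traversals of the forest supply the ancestors they need.

```
Cover(F, Q)
    U(v) := ∞ for every node v
    H1 := min(h, ⌈14 log h⌉);  Settle(H1, h)
    If H1 = 0 then Return(U)
    H := min(H1, ⌈14 log H1⌉);  Settle(H, H1)
    If H = 0 then Return(U)
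    Remove the levels from H upward, and cap each reach at H − 1
    Among equal queries (u, k) keep only the lightest
    While F is nonempty
        Thin(0, Q)
        Delete the redundant queries from Q
        Settle the lowest 14 levels (all, if fewer remain)
        Remove those levels and the queries that end in them
        Move the other queries up, and renumber the levels from 0
    Return(U)
```

LEMMA 5.1. *On a layered forest with bound $N$ in which nodes have at most two children,* `Cover` *solves the covering problem for $q$ queries in $O(q+N)$ time, provided $w=\Omega(\log(q+N))$.*

PROOF. When a level is removed, every query still present has been applied to it. A query deleted earlier was redundant, or ended below that level, or was replaced by an equal query of no greater weight. So the final values are correct.

The choices of $H_1$ and $H$ make the first two calls to Settle cost $O(q+N)$, by Lemma 2.4. Equal queries are found by radix sort. Each remaining tree then holds at most $s=H2^H$ queries. Since $H_1=O(\log\log N)$ and $2^H\le2H_1^{14}$, we have $s=(\log\log N)^{O(1)}$. Thus $s\log s=O(w)$, and Lemma 3.3 applies throughout the loop.

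In iteration $i$, counted from 0, the forest has bound $N/2^i$. Let $q_i$ be the number of queries at its start. We recognize the redundant queries by using Lemma 2.1 on the $U$-values and making one further comparison per query. The iteration therefore costs $O(q_i+N/2^i)$. By Lemma 3.2,
$$q_{i+1}\le q_i/2+O(N/2^i).$$
Summing over $i$ gives $\sum_iq_i\le2q+O(N)$, and the time bound follows. □

It remains to find the heaviest tree edge on the path of each nontree edge. By Lemmas 2.2 and 2.3, this reduces to $O(m)$ queries in the Borůvka tree. Split each query at level $\lceil\log\log n\rceil$. Below that level, Lemma 2.1 applies with constant-time set operations. From that level upward there are only $O(n/\log n)$ nodes, and each can walk to the root and record its path maxima. Together with Lemmas 4.1 and 5.1, this proves our first theorem.

THEOREM 5.2. *On a word RAM with multiplication, the sensitivity analysis of a minimum spanning tree of a connected graph with $m$ edges can be performed deterministically in $O(m)$ time. The algorithm accesses weights only by comparisons, and uses no decision trees or lookup tables.*

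COROLLARY 5.3. *The decision-tree complexity of sensitivity analysis is $O(m)$.*

## 6. *Verification without Random Access*

A pointer machine [Tarjan 1979a] stores its data in records of constant size, which it reaches only by following pointers. We also use integers that are incremented and compared, but never used as addresses. Both the set operations and the array accesses of Section 2 must now be replaced.

Put $s=\lceil(\log n)/4\rceil$. We keep one record for each number in $\{0,\dots,s-1\}$, and refer to a number by a pointer to its record.

A set is stored as a sorted list under a *header* record. Equal sets have the same header. To ensure this, we keep the characteristic vectors of the sets met so far in a binary trie, which starts empty. The header of a given sorted list can then be found or created in $O(s)$ time.

Lemmas 2.1 and 2.3 use (d) and (e) only to choose the tests for the first stage of a search. We treat that choice as one operation whose only argument is a set.

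LEMMA 6.1. *A batch of $t$ set operations from Lemmas 2.1 and 2.3 can be executed on a pointer machine in $O(t+\sqrt n\log^3n)$ time.*

PROOF. Each operation has at most two sets and two numbers as arguments. We group the operations by type, and then refine the groups by each argument in turn. To refine a group, append each of its operations to a temporary list held at the record of the argument, and then collect the lists that were used. This is the multiset discrimination of Cai and Paige [1995], and it takes $O(t)$ time.

There are $O(4^ss^2)$ groups, and $4^s\le4\sqrt n$. For each group, evaluate the operation by scanning lists, and find the header of the result if it is a set. This takes $O(s)$ time. Then give every operation in the group a pointer to the result. □

THEOREM 6.2. *Given an edge-weighted tree with $n$ vertices and $q$ pairs of distinct vertices, a deterministic pointer machine can find the heaviest edge on the path of every pair in $O(q+n)$ time. It accesses weights only by comparisons, and uses no decision trees or precomputed tables. In particular, it can verify a minimum spanning tree in $O(m)$ time.*

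PROOF. Build the Borůvka tree, and find the least common ancestors of the pairs by Lemma 2.3. Apart from set operations, that proof needs random access only to turn an offset into an entry of a block. We group these requests by block. For each block in turn, we store pointers to its entries in the $s$ number records and then serve its requests. This takes $O(q+n)$ time in all.

By Lemma 2.2, we are left with $2q$ queries on the nonroot levels of the Borůvka tree. Cut these levels into at most four slabs of at most $s$ levels each. One traversal gives each leaf a pointer to its ancestor at the bottom of each slab. Each query then splits into at most four queries, one per slab.

Each slab is a layered forest with bound $n$, and we use Lemma 2.1 on it. Its traversals keep the current ancestors in the number records, so they need no random access. A constant number of comparisons per pair combines the results.

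There are $O(q+n)$ set operations in $O(\log n\log(q+n))$ batches. By Lemma 6.1, the total time is
$$O\big(q+n+\sqrt n\log^4n\log(q+n)\big)=O(q+n). \qquad\square$$

Apart from Borůvka steps and coin flips, the algorithm of Karger et al. [1995] needs only a way to discard the edges that are heavier than their paths in a given forest. Theorem 6.2, used on each tree of the forest, provides one.

COROLLARY 6.3. *A pointer machine with random bits can find a minimum spanning tree in $O(m)$ expected time, without decision trees or precomputed tables.*

## 7. *Discussion*

Pettie and Ramachandran wished to exclude techniques similar to precomputed decision trees as well, and there is no agreed definition of these. Neither of our algorithms enumerates graphs, searches for a comparison strategy, or classifies subgraphs by isomorphism. Both still exploit the fact that certain sets are small. The sensitivity algorithm packs them into words, as King does. The verification algorithm relies on many of them being equal.

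Grouping equal operations is related to the radix sorting of small graphs by Buchsbaum et al. [1998]. The difference is that we share single operations on sets, whereas they share a strategy for a whole subproblem. A reader who counts all such sharing as precomputation should regard the test case as only partly answered.

Our method does not extend directly to constructing the MST. In Lemma 3.2, the queries at a node are ordered by reach before any comparison is made, and every later classification respects that order. In the construction problem, the counterpart of reach is the level at which an edge becomes a loop. That level depends on contractions that are chosen by the recursion itself, so we have no order in which to deal the edges.

## 8. *Conclusion*

Sensitivity analysis has an explicit deterministic linear-time algorithm on a word RAM with multiplication. Verification has one on a pointer machine, provided equal set operations may be evaluated together. Neither algorithm uses precomputed decision trees.

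The main remaining question is whether the same holds for deterministic MST construction. A second question is whether our sensitivity algorithm can be moved to a pointer machine. The step that uses random access most directly is the one in which Thin fetches a low query by its number.

REFERENCES

ALSTRUP, S., GAVOILLE, C., KAPLAN, H., AND RAUHE, T. 2004. Nearest common ancestors: A survey and a new algorithm for a distributed environment. *Theory Comput. Syst. 37*, 441–456.

BUCHSBAUM, A. L., KAPLAN, H., ROGERS, A., AND WESTBROOK, J. R. 1998. Linear-time pointer-machine algorithms for least common ancestors, MST verification, and dominators. In *Proceedings of the 30th ACM Symposium on Theory of Computing*, 279–288.

CAI, J., AND PAIGE, R. 1995. Using multiset discrimination to solve language processing problems without hashing. *Theoret. Comput. Sci. 145*, 189–228.

DIXON, B., RAUCH, M., AND TARJAN, R. E. 1992. Verification and sensitivity analysis of minimum spanning trees in linear time. *SIAM J. Comput. 21*, 1184–1192.

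FREDERICKSON, G. N. 1997. Ambivalent data structures for dynamic 2-edge-connectivity and $k$ smallest spanning trees. *SIAM J. Comput. 26*, 484–538.

FREDMAN, M. L., AND WILLARD, D. E. 1993. Surpassing the information theoretic bound with fusion trees. *J. Comput. Syst. Sci. 47*, 424–436.

GODDARD, W., KENYON, C., KING, V., AND SCHULMAN, L. 1993. Optimal randomized algorithms for local sorting and set-maxima. *SIAM J. Comput. 22*, 272–283.

HAGERUP, T. 2009. An even simpler linear-time algorithm for verifying minimum spanning trees. In *Proceedings of WG 2009*. Lecture Notes in Computer Science, vol. 5911, 178–189.

KARGER, D. R., KLEIN, P. N., AND TARJAN, R. E. 1995. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM 42*, 321–328.

KHANNA, PUTTERMAN, AND SONG. 2026. Work on deterministic linear-time minimum spanning trees, cited here from the account in Zadeh [2026, Sects. 1 and 3.1].

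KING, V. 1997. A simpler minimum spanning tree verification algorithm. *Algorithmica 18*, 263–270.

KOMLÓS, J. 1985. Linear verification for spanning trees. *Combinatorica 5*, 57–65.

PETTIE, S. 2015. Sensitivity analysis of minimum spanning trees in sub-inverse-Ackermann time. *J. Graph Algorithms Appl. 19*, 375–391.

PETTIE, S., AND RAMACHANDRAN, V. 2002. An optimal minimum spanning tree algorithm. *J. ACM 49*, 16–34.

TARJAN, R. E. 1979a. A class of algorithms which require nonlinear time to maintain disjoint sets. *J. Comput. Syst. Sci. 18*, 110–127.

TARJAN, R. E. 1979b. Applications of path compression on balanced trees. *J. ACM 26*, 690–715.

TARJAN, R. E. 1982. Sensitivity analysis of minimum spanning trees and shortest path trees. *Inf. Process. Lett. 14*, 30–33.

ZADEH, R. B. 2026. Lowerbound for minimum spanning tree. arXiv:2611.40522.
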